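# Affine-Invariant Approximation of Node-Optimal Connected k-Subgraphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adding a constant to all node weights does not change which connected subgraph on $k$ nodes is optimal, but it does change the usual approximation ratio. We study the differential ratio, which is measured from the worst solution and is unaffected by such changes. For connected graphs on $n>k$ nodes, with weights of either sign, we give a randomized polynomial time algorithm with differential ratio $O(\rho\log^9 n)$, where $\rho=\min\{n-k,\sqrt{n/(n-k)}\}\le n^{1/3}$. We show that ratio $\rho^{1-\epsilon}$ is NP-hard to achieve when $n-k=\lceil n^\gamma\rceil$, for any fixed rational $0<\gamma<1$ and any fixed $\epsilon>0$. For planar graphs we obtain ratio $O(\log^9 n)$ for every $k$.

## 0 Introduction

In the *Connected k-Subgraph* problem of Hochbaum and Pathria [HP94], we are given a graph $G=(V,E)$ with node weights $w$. A *solution* is a connected set of exactly $k$ nodes, and its weight is to be maximized or minimized. Throughout, $G$ is connected, $n=|V|>k$, and the weights are rationals of either sign.

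Hochbaum and Pathria observe that an affine transformation of the weights leaves the optimal solution unchanged, apart from possibly interchanging the two objectives. Their factor-$k$ approximation guarantees do not share this invariance. In their oil-drilling application, charging a fixed cost for each facility has no effect on the decision, yet it can make the guarantees inapplicable. We ask how well the problem can be approximated when the guarantee is also required to be invariant.

Let $w_{\max}$ and $w_{\min}$ be the largest and smallest weights of a solution. A solution $S$ has *differential ratio* $\lambda\ge1$ for the maximization problem if
$$w(S)-w_{\min}\ \ge\ (w_{\max}-w_{\min})/\lambda .$$
For minimization, the left side is replaced by $w_{\max}-w(S)$. This measure, or its reciprocal, is standard (see [Zem81], [DP96], [HK01]). Write
$$d=n-k,\qquad \rho=\min\{d,\sqrt{n/d}\},\qquad L=\lfloor\log_2 n\rfloor+1 .$$
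Our randomized algorithm achieves ratio $O(\rho L^9)$. This is polylogarithmic when $k\le 0.99n$, and is largest, at $O(n^{1/3}L^9)$, when about $n^{1/3}$ nodes are left out. The exponent $1/3$ cannot be lowered unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

For non-negative weights, the ordinary ratios of [HP94] have since been improved to a constant for maximization [PFF+20] and to $O(\log n)$ for minimization (see [MR07], [KSS13]). Such bounds imply no differential guarantee, since they allow the worst solution to be returned whenever $w_{\max}/w_{\min}$ is close to 1. We know of no earlier differential guarantee for this problem. The closest work concerns the differential ratio of *Steiner Tree* [DMP03], and trees with large weight on their leaves ([Jan12], [GHK+18]).

Section 1 proves the hardness result. Section 2 gives subroutines for finding small connected sets with many removable pieces. In Section 3, these are used to approximate the effect of exchanging one family of paths for another. Section 4 shows that polylogarithmically many such exchanges suffice, and presents the algorithm. A summary follows.

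## 1 Problem Complexity

We reduce from *Independent Set*, which is NP-hard to approximate within $N^{1-\epsilon}$ on $N$-node graphs, for every fixed $\epsilon>0$ [Zuc07]. The reduction is in the spirit of those in [DMP03] and [Jan12]. Here, long paths take the place of nodes that must be spanned.

**Theorem 1.1** *Fix a rational $0<\gamma<1$ and $0<\epsilon<1$. For either objective, it is NP-hard to achieve differential ratio $\rho^{1-\epsilon}$, even on connected bipartite graphs with $\{0,1\}$ weights and $d=\lceil n^\gamma\rceil$.*

**Proof:** Let $G_0$ have $N$ nodes and independence number $\iota$. Put $\mu=\min\{\gamma,(1-\gamma)/2\}$, $n=\lceil(4N)^{1/\mu}\rceil$ and $d=\lceil n^\gamma\rceil$. Then $d\ge N$, $n\ge 8dN^2$ and $\rho=O(N)$.

Subdivide each edge of $G_0$ by $2d+1$ new nodes, and add a hub adjacent to all the original nodes. This uses at most $n/2$ nodes. Attach leaves to the hub until there are $n$ nodes. The graph is connected and bipartite. Give the original nodes weight 1 and all others weight 0.

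A solution omits $d$ nodes, so it contains a leaf and therefore the hub. It cannot omit both ends of an edge of $G_0$, for it would then omit the $2d+1$ nodes between them. Conversely, any independent set of $G_0$ can be omitted, together with a suitable number of leaves.

Hence $w_{\max}=N$ and $w_{\min}=N-\iota$. A solution with differential ratio $\rho^{1-\epsilon}$ for minimization omits an independent set of size $\Omega(\iota/N^{1-\epsilon})$. For maximization, use the weights $1-w$. ■

Taking $\gamma=1/3$ gives the following.

**Corollary 1.1** *For every fixed $\epsilon>0$, it is NP-hard to achieve differential ratio $n^{1/3-\epsilon}$.*

## 2 Connected Sets with Removable Pieces

A *fan* consists of a non-empty connected set, its *core*, and pairwise disjoint connected sets, its *blades*, each disjoint from and adjacent to the core. Any selection of blades can be added to the core without destroying connectivity.

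We use a standard way of splitting a rooted tree with $M$ marked leaves. Given $g\ge2$, take a lowest node with at least $g$ marked descendants. Detach child branches from it until they hold at least $g$ marks, and hence at most $2g-2$. Repeating this gives at least $(M-g+1)/(2g-2)$ edge-disjoint subtrees, each with at least $g$ marks. Call the highest node of a subtree its *top*. Each node is a non-top node of at most one of these subtrees.

### 2.1 The Fan Problem

**Instance:** *A graph, a family $\mathcal B$ of disjoint connected sets of $a$ nodes each, a node $v$, and integers $b\ge0$ and $q\ge16$. It is promised that some fan has $q$ blades from $\mathcal B$ and a core of at most $b+1$ nodes that contains $v$.*

**Search Problem:** *Find a small connected set containing $v$ and a fan with many blades from $\mathcal B$.*

Without the size requirement, this is essentially the leaf problem approximated in [GHK+18]. To control the size, we use the following result ([Gar05], with [BHL13, Theorem 1]): given a set of terminals and an integer $q'$, a tree containing $q'$ terminals, with at most twice the minimum number of edges, can be found in polynomial time. Our count of leaves follows the idea of leafy forests in [LR98].

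**Lemma 2.1** *There are an integer constant $c$ and a polynomial time procedure $\mathbf{Fan}(\mathcal B,v,b,q)$ with the following property. Under the promise, it returns a connected set $H\ni v$ with $|H|\le c(b+qa)$, and a fan inside $H$ with at least $q/80$ blades, all from $\mathcal B$.*

**Proof:** Let $\ell=16(b+q)/q$. Define a graph $\Gamma$ on $\mathcal B$, in which two members are adjacent if they are joined by a path with at most $\ell$ interior nodes, none in a member of $\mathcal B$. A member is *good* if it belongs to a claw (a $K_{1,3}$ subgraph) of $\Gamma$.

We first show that many good members meet the promised fan. Contract every member of $\mathcal B$. The fan yields a tree with at most $b+q$ edges in which its $q$ blades are marked leaves. Splitting with $g=4$ gives at least $q/8$ subtrees, of which at least $q/16$ have at most $\ell$ edges.

In one of these short subtrees, join two members of $\mathcal B$ when no third lies on the tree path between them. This gives a connected subgraph of $\Gamma$. It is not a path, since four marked leaves are not cut nodes of it. It is not a cycle, since it has at least four nodes and any two non-adjacent ones are separated by a third. It therefore contains a claw. Discounting tops, at least $3q/16\ge q'=\lceil q/8\rceil$ good members meet the promised fan.

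Choose one terminal in each good member. Some tree with at most $b+2qa$ edges contains $v$ and $q'$ terminals. Discard the terminals farther than $b+2qa$ from $v$, apply the result quoted above, and join the resulting tree to $v$ by a shortest path. For each of $q'$ terminals in the tree, add the four members and three paths of a claw containing its member. The resulting set $H$ is connected, and
$$|H|\le 3(b+2qa)+1+q'(4a+3\ell)=O(b+qa).$$

Let $\mathcal B'$ consist of the members of these claws, so that $|\mathcal B'|\ge q/8$. Define $\Gamma'$ on $\mathcal B'$ by joining two members if some path in $H$ between them has no interior node in a member of $\mathcal B'$. Then $\Gamma'$ is connected, and each of its nodes is within distance 1 of a node of degree at least 3.

Choose a maximal set of nodes of degree at least 3 with pairwise distances at least 3, and grow a breadth-first forest from them. Each tree has depth at most 3, and its root keeps all its neighbors. A tree with $f$ leaves thus has $f\ge3$ and at most $3f+1\le10(f-2)$ nodes. Joining the trees into a spanning tree destroys at most twice as many leaves as there are trees, so at least $|\mathcal B'|/10$ leaves remain. Take these as blades. The other members of $\mathcal B'$, together with the interiors of the paths representing the tree edges, form the core. ■

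### 2.2 Locating and Merging Fans

A solution may have no room for the factor $c$ in Lemma 2.1. The next lemma recovers this room by using fewer blades.

**Lemma 2.2** *Let a fan have core $K$ and at least $6cLq$ blades, and let $v\in K$. Then, for some $b\ge0$, there is a fan with $q$ of these blades whose core lies in $K$, has at most $b+1$ nodes, and contains a node $v'$ with*
$$\operatorname{dist}_{G[K]}(v,v')+2cb\le |K|-1 .$$

**Proof:** Assign to each blade a neighbor in $K$. An Euler tour of a spanning tree of $K$ splits into two walks from $v$, each of length $|K|-1$. One of them visits the assigned neighbors of at least $3cLq$ blades. Fix one visit for each such blade. Starting from the far end of the walk, form $3cL$ consecutive groups of $q$ blades.

Let group $i$ span $b_i$ edges of the walk. Its near end is within distance $|K|-1-(b_1+\dots+b_{i-1})$ of $v$. It therefore suffices to find $i$ with $2cb_i\le b_1+\dots+b_{i-1}$. If there is none, then $b_1\ge1$, and each further group multiplies the partial sum by at least $1+1/(2c)$. The total is then at least $2^L>n$, a contradiction. ■

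**Lemma 2.3** *Suppose that we are given two fans inside a connected set $H$, with $M_1,M_2\ge140$ blades, and that all these blades are pairwise disjoint. In polynomial time we can find one fan inside $H$ that keeps at least $M_i/20$ blades of fan $i$, for $i=1,2$.*

**Proof:** Contract all the blades. Fan $i$ yields a tree in which its own blades are marked leaves. Split it with $g_i=\lfloor M_i/7\rfloor$, and keep three subtrees.

In a subtree of the first tree, ignore any marks that are tops of subtrees of the second. At least $g_1-3$ marks remain, and each lies in at most one subtree of the second tree. So at most one of those subtrees contains more than half of these marks. The same holds with the trees interchanged. This excludes at most six of the nine pairs of subtrees.

Take a remaining pair, and join its two subtrees by a shortest path in the contracted $H$ if they are disjoint. In the union, at least $(g_i-3)/2-1\ge M_i/20$ marks of tree $i$ have degree one. Take them as the blades, and the rest of the union as the core. ■

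## 3 Exchanges

Our algorithm builds a list of solutions and returns the heaviest and the lightest. Let $\delta$ be the difference between their weights. In this section, we show how to make $\delta$ comparable to the difference between any two solutions that are related in a simple way.

### 3.1 Intervals and Exchanges

Fix a spanning tree $T$ of $G$ and a root $r$. Partition $T$ into *heavy paths* by joining each non-leaf to a child with the most descendants [ST83]. A path in $T$ from $r$ meets at most $L$ heavy paths. We use the following terms.

- An *interval* is a subpath of a heavy path. Its *density* is its weight divided by its number of nodes.
- A *leg* is an interval directed either upward or downward.
- For $a$ a power of two, an *$a$-block* is an interval of $a$ nodes whose highest node has position divisible by $a$. Positions on each heavy path are numbered from 0 at its top. Any two blocks are nested or disjoint.
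- A set $S'\supseteq S$ is a *simple extension* of a connected set $S$ if $S'\setminus S$ can be partitioned into legs whose first nodes are adjacent to $S$.

Deleting nodes from a leg leaves shorter legs, each starting at the original first node or just after a deleted node. Hence:

$(*)$ *If $S'$ is a simple extension of $S$, and $K\supseteq S$ is connected, then $S'\cup K$ is a simple extension of $K$.*

An *exchange* $(K,X,Y)$ consists of disjoint sets such that $K$ is non-empty and connected, and $K\cup X$ and $K\cup Y$ are solutions that are simple extensions of $K$. Its *size* is $s=|X|=|Y|$, and its *gain* is $|w(X)-w(Y)|$. Note that $s\le d$.

Exchanges can be cut into smaller ones. List the sides as $x_1,\dots,x_s$ and $y_1,\dots,y_s$, respecting the direction of every leg. Each set
$$K\cup\{x_1,\dots,x_j\}\cup\{y_1,\dots,y_{s-j}\},\qquad 0\le j\le s,$$
is a solution. Any two of them form an exchange whose legs are pieces of the original legs. If we *cut* at selected values of $j$, the gain is at most the sum of the gains of the pieces.

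For every two intervals $I,J$ of equal size $s<k$, possibly overlapping, we perform the following test.

**Test($I,J$):** *Is there a connected set $K$ of $k-s$ nodes, disjoint from $I\cup J$ and adjacent to both $I$ and $J$?*

The answer is "yes" exactly when some component of $G-(I\cup J)$ with at least $k-s$ nodes contains a path of at most $k-s$ nodes from a neighbor of $I$ to a neighbor of $J$. In that case we grow the path to such a set $K$, and list $K\cup I$ and $K\cup J$. This ensures that $|w(I)-w(J)|\le\delta$.

By ordering both sides leg by leg and cutting wherever a leg ends, we obtain:

$(**)$ *An exchange with $f$ legs in all has gain at most $f\delta$. In particular, every exchange has gain at most $2d\delta$.*

### 3.2 Uniform Exchanges

An exchange is *uniform* if the legs of $X$ are $a$-blocks, and $Y$ either is a single leg or has at least two legs, all of them $a'$-blocks for some $a'\ge a$. Let $p=\sqrt{d/n}$.

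**Lemma 3.1** *There is a randomized polynomial time procedure $\mathbf{Compare}(T,r,w)$ that adds solutions to the list and has the following property. Let $(K,X,Y)$ be a uniform exchange of size $s$, let $\alpha>\beta$, and let $t$ be a positive multiple of $a$. Suppose that $t/a$ legs of $X$ have density at least $\alpha$, and that one of the following holds:*

*(i) $Y$ is a single leg, with an initial segment $Y_0$ of density at most $\beta$ whose size is a power of two in $[t,s/2]$;*

*(ii) $Y$ consists of at least two $a'$-blocks, and those of density at most $\beta$ have at least $t$ nodes in all.*

*Then, after the tests and one run of the procedure, $(\alpha-\beta)t=O(L/p)\,\delta$ with probability at least $1/8$.*

**Proof:** We describe a construction that depends on the exchange only through a bounded number of parameters. The procedure will try all their values.

Let $C$ be a sufficiently large constant. Choose powers of two, possibly with negative exponents,
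$$\tau\in\Big(\frac{t}{2CL},\frac{t}{CL}\Big],\qquad u\in\Big(\frac{p\tau}{2C},\frac{p\tau}{C}\Big].$$
Since $t=O(Lu/p)$, it suffices to ensure that $(\alpha-\beta)u\le2\delta$.

Suppose first that $u<a$. Divide the legs of $Y$ into consecutive intervals of $a$ nodes. One of these has density at most $\beta$. We can order and cut the exchange so that one piece exchanges this interval for a leg of $X$ of density at least $\alpha$. The tests then give $(\alpha-\beta)a\le\delta$.

So assume that $u\ge a$. There are two cases.

*Case A: (i) holds, or (ii) holds with $a'>u$.* In the latter event, let $Y_0$ be a leg of $Y$ of density at most $\beta$; again $|Y_0|\le s/2$. Divide $Y_0$ into intervals of $u$ nodes, and let $I$ be one of density at most $\beta$. Let $K^+$ consist of $K$ and the part of $Y_0$ preceding $I$. Let $G'$ be the component of $G-I$ containing $K^+$.

*Case B: (ii) holds with $a'\le u$.* Let $K^+=K$ and $G'=G$.

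In both cases $G'$ contains $K\cup X$. Writing $|G'|$ for its number of nodes, and using $t\le s$, we have
$$|G'|\ge k,\qquad |K^+|+2c\tau\le |K^+|+t/2\le k-u. \tag{1}$$

**Step 1: Discarding blocks that cut off too much.** The *shadow* of a blade $B$ of a fan in $G'$ is the set of nodes of $G'$ outside the component of $G'-B$ that contains the core. A shadow is connected, is adjacent to the core, and misses every other blade. Hence different blades have disjoint shadows.

The *loss* of a block $B$ in $G'$ is the number of nodes of $G'$ outside a largest component of $G'-B$. For a blade, the loss is at most the size of the shadow, with equality if the shadow has at most $|G'|/2$ nodes. Call $B$ *safe* if its loss is at most $4d|B|/t$.

Since $n-|K|=d+s\le2d$, the unsafe legs of $X$ have at most $t/2$ nodes in all. In Case B, the same holds for $Y$.

**Step 2: Finding a fan.** In Case A, let $\mathcal B_X$ be the family of safe $a$-blocks in $G'$ of density at least $\alpha$. Then $K^+$ is the core of a fan with at least $t/(2a)\ge6cL\tau/a$ blades from $\mathcal B_X$. Apply Lemma 2.2, with $q=\tau/a\ge C$ and with $v\in K^+$ a neighbor of $I$, to obtain $b$ and $v'$.

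Run $\mathbf{Fan}(\mathcal B_X,v',b,\tau/a)$ in $G'$, and add a shortest path in $G'$ from $v'$ to $v$. The result is connected and has at most $|K^+|+c\tau\le k-u$ nodes. Within it, extend the core of the returned fan to contain $v$. This absorbs at most one blade.

In Case B, color each $a'$-block red independently with probability $1/2$. Let $\mathcal B_Y$ consist of the safe red $a'$-blocks of density at most $\beta$. Let $\mathcal B_X$ consist of the safe $a$-blocks of density at least $\alpha$ that lie in no red block. The members of these two families are pairwise disjoint.

By the symmetry of the coloring, with probability at least $1/2$ the legs of $Y$ in $\mathcal B_Y$ have at least $t/4$ nodes. The same holds for $X$ and $\mathcal B_X$. These events depend on disjoint sets of coins, so both occur with probability at least $1/4$. Assume that they do.

Let $b_X+1$ be the least size of a core inside $K$ having $\tau/a$ blades from $\mathcal B_X$. Define $b_Y$ likewise, with $\tau/a'$ blades from $\mathcal B_Y$. Suppose that $b_X\le b_Y$; the other possibility is symmetric. Take $v$ in a core attaining $b_X$. Lemma 2.2, applied to $K$ and the legs of $Y$ in $\mathcal B_Y$ with $q=\tau/a'\ge C$, gives $v'$ and $b\ge b_Y\ge b_X$.

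Run $\mathbf{Fan}(\mathcal B_X,v,b,\tau/a)$ and $\mathbf{Fan}(\mathcal B_Y,v',b,\tau/a')$, and add a shortest path from $v$ to $v'$. The union has at most
$$\operatorname{dist}(v,v')+1+2c(b+\tau)\le|K|+2c\tau\le k-u$$
nodes. Merge the two fans inside it by Lemma 2.3.

In either case, at most one blade has a shadow of more than $|G'|/2$ nodes; discard it. We now have a fan in $G'$ with these properties:

- Its core has at most $k-u$ nodes, and in Case A is adjacent to $I$.
- Its blades from $\mathcal B_X$ have at least $\tau/2000$ nodes in all. In Case B, so do its blades from $\mathcal B_Y$.
- Every blade $B$ has a shadow of at most $4d|B|/t$ nodes.

**Step 3: Selecting blades.** Choose uniformly at random two disjoint families of blades whose unions $Z_1,Z_2$ have $u$ nodes each. In Case A both families come from $\mathcal B_X$. In Case B the first comes from $\mathcal B_Y$ and the second from $\mathcal B_X$. A given blade is selected with probability at most $\pi=4000p/C$, and two given blades with probability at most $\pi^2$.

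Let $R$ be the component of $G'-(Z_1\cup Z_2)$ that contains the core. We claim that, with probability at least $1/2$,
$$|G'|-|R|\le d. \tag{2}$$

Consider the components that remain when all blades are deleted from $G'$, other than the one containing the core. A component adjacent to just one blade lies in its shadow. For every other component, fix two adjacent blades as its *guards*.

A node of $G'$ outside $R$ lies in the shadow of a selected blade, or in a component both of whose guards are selected. There are at most $8du/t\le d/2$ nodes of the first kind. The expected number of the second kind is at most $\pi^2n\le d/4$. Markov's inequality proves the claim. Assume that (2) holds.

**Step 4: Reaching exactly $k$ nodes.** Suppose that $|R|\ge k-u$; by (2), this always holds in Case B. Grow the core inside $R$ to $k-u$ nodes. List the solution obtained by adding $Z_2$, and the one obtained by adding $I$ (Case A) or $Z_1$ (Case B). Their weights differ by at least $(\alpha-\beta)u$.

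It remains to treat Case A with $g=k-|R|>u$. Let $E_0$ be the set of nodes outside $G'$. Partition the nodes of $G'$ outside $R$ into $E_1\supseteq Z_1$ and $E_2\supseteq Z_2$, by assigning each remaining component of $G'-(Z_1\cup Z_2)$ to an adjacent selected blade.

Order each $E_i$ so that every initial segment, together with $R$, is connected. We can do this with $E_0,E_1,E_2$ beginning with $I,Z_1,Z_2$, respectively. By (2) and (1),
$$|E_0|\ge g,\qquad |E_1|+|E_2|\ge g .$$

Let $U(e_0,e_1,e_2)$ consist of $R$ and the first $e_i$ nodes of each $E_i$. With $e=\min\{g,|E_1|\}\ge u$, list the four solutions
$$U(0,e,g-e),\quad U(u,e-u,g-e),\quad U(g-e,e,0),\quad U(g-e,e-u,u).$$
Let $Z$ consist of nodes $e-u+1,\dots,e$ of $E_1$. The first two solutions differ in weight by $w(I)-w(Z)$, and the last two by $w(Z_2)-w(Z)$. Hence
$$(\alpha-\beta)u\le w(Z_2)-w(I)\le2\delta .$$

**The procedure.** The construction needs to know only the case and the values of $a,a',t,\alpha,\beta,I,G',v,v',b$. The thresholds $\alpha,\beta$ matter only through the blocks they select, so they can be taken from among the block densities. Thus there are polynomially many possibilities.

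$\mathbf{Compare}$ first draws one coloring for each $a'$. It then tries every possibility, abandons any attempt in which a step fails, and lists only sets that are solutions. The correct attempt succeeds with probability at least $\frac14\cdot\frac12$. ■

### 3.3 Arbitrary Exchanges

We run $\mathbf{Compare}$ independently $\Theta(L)$ times for each of $w$ and $-w$. The rest of the analysis applies Lemma 3.1 polynomially many times, to exchanges that do not depend on these runs. With a suitable constant in the number of runs, all the applications succeed with probability at least $3/4$. We assume that they do.

**Lemma 3.2** *Under this assumption, a given exchange has gain $O(\min\{d,L^4/p\})\,\delta$.*

**Proof:** The bound in terms of $d$ is $(**)$. For the other bound, we first show that a uniform exchange has gain $O(L^3/p)\delta$. Replacing $w$ by $-w$ if necessary, we need only bound $w(X)-w(Y)$ from above. Let $m=s/a$.

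Suppose that $Y$ consists of at least two $a'$-blocks. Let $\alpha_1\ge\dots\ge\alpha_m$ be the densities of the legs of $X$. Let $\beta_1\le\dots\le\beta_m$ be those of the legs of $Y$, each repeated $a'/a$ times. Whenever $\alpha_j>\beta_j$, Lemma 3.1(ii) applies with $t=ja$. Therefore
$$w(X)-w(Y)=\sum_{j=1}^m a(\alpha_j-\beta_j)\le\sum_{j=1}^m\frac{O(L/p)\delta}{j}=O(L^2/p)\delta .$$

Suppose that $Y$ is a single leg. If $m=1$, use $(**)$. Otherwise let $h$ be the largest power of two not exceeding $m/2$. Let $Y_0$ be the first $ha$ nodes of $Y$, and let $X_0$ consist of any $h$ legs of $X$. The same summation, using Lemma 3.1(i) with $\beta$ the density of $Y_0$, gives $w(X_0)-w(Y_0)\le O(L^2/p)\delta$. What remains is the uniform exchange $(K\cup Y_0,X\setminus X_0,Y\setminus Y_0)$, of size less than $3s/4$. After $O(L)$ repetitions we obtain the bound $O(L^3/p)\delta$.

Now consider an arbitrary exchange. Partition each leg into maximal blocks. Along the leg, their sizes form a strictly increasing sequence followed by a strictly decreasing one. Order each side, block by block, in $2L$ phases: first the blocks of the increasing parts, by increasing size, and then those of the decreasing parts, by decreasing size. This respects the direction of every leg, and a leg has at most one block in each phase.

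Cut wherever a phase ends on either side. In each of the at most $4L$ pieces, one side consists of $a$-blocks and at most two shorter legs. The other consists of $a'$-blocks and at most two shorter legs. Name the sides $X$ and $Y$ so that $a\le a'$. We treat such a piece in three steps.

1. Cut at most twice more, so that in each resulting piece $Y$ is a single leg or consists of whole $a'$-blocks. Each such piece still has at most two short legs in $X$.
2. Reorder $X$ with its short legs first, and cut just after them. They have fewer than $2a$ nodes, so they are exchanged for at most two legs of $Y$. By $(**)$, this part has gain at most $4\delta$.
3. In the remainder, $X$ consists of $a$-blocks. Either $Y$ is a single leg, or it consists of $a'$-blocks and at most one shorter leg. The size of that leg is divisible by $a$, so one more cut separates it without splitting a block of $X$.

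Altogether we obtain $O(L)$ uniform exchanges, and $O(L)$ exchanges of gain $O(\delta)$. ■

## 4 Approximation Algorithm for General Graphs

We now show that any solution can be linked to a standard one by a short sequence of exchanges and tested moves. The *stretch* $\operatorname{str}(e)$ of an edge $e$ of $G$ is the length of the path in $T$ between its ends. By [ABN08], a random spanning tree in which every edge has expected stretch $O(L^2)$ can be generated in polynomial time. (Their bound is stronger.)

### 4.1 Shrinking a Solution

Let $A$ be a solution. Number its nodes $v_1,\dots,v_k$ so that each $v_i$ with $i\ge2$ is joined to an earlier node by an edge $e_i$. Root $T$ at $r=v_1$, and define
$$\Psi(A)=\sum_{i=2}^k\frac{\operatorname{str}(e_i)}{k-i+1}.$$
If the numbering and the edges are fixed before $T$ is drawn, then $\Psi(A)$ has expectation $O(L^3)$.

A *step* passes from a connected set to a simple extension of it, or the reverse.

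**Lemma 4.1** *The set $A$ can be transformed into $\{r\}$ in $O(L(\Psi(A)+L))$ steps, through connected sets that contain $r$ and have at most $k$ nodes.*

**Proof:** Suppose that $S$ is connected and that $F$ is a subforest of $T$, each of whose components meets $S$. We claim that $S\cup F$ can be reached from $S$ by $4L$ simple extensions.

A component of $F$ meets a heavy path in an interval, if at all; call these intervals segments. Alternately complete every segment that meets the current set, and add every node of $F$ adjacent to the current set. Both operations are simple extensions. A path in $T$ meets fewer than $2L$ heavy paths, which proves the claim.

Let $A_j=\{v_1,\dots,v_j\}$. We proceed in rounds, starting from $A_k$. A round that starts at $A_j$, with $j\ge2$, has *room* $g=k-j$. Let $i\ge1$ be least such that $\sum_{h=i+1}^j\operatorname{str}(e_h)\le g$. Let $F$ be the union of the paths in $T$ between the ends of $e_{i+1},\dots,e_j$.

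Every component of $F$ meets $A_i$, as we see by following the edges $e_h$ to earlier nodes. Moreover, $A_j\cup F=A_i\cup F$ has at most $j+g=k$ nodes. By the claim, we can go from $A_j$ to this set, and from it to $A_i$, in $8L$ steps. If $i=1$ we stop. Otherwise we delete $v_i$, ending the round with room $g'=k-i+1>g$.

At most $L$ rounds have $g'>2g$. In any other round that does not stop, the minimality of $i$ gives
$$\sum_{h=i}^j\frac{\operatorname{str}(e_h)}{k-h+1}>\frac g{g'}\ge\frac12 .$$
Different rounds use disjoint ranges of $h$. Hence there are at most $2\Psi(A)+L+1$ rounds. ■

### 4.2 Restoring the Cardinality

The *level* of a heavy path is the number of other heavy paths met on the way from it to $r$. List all nodes as $z_1=r,z_2,\dots,z_n$, taking the heavy paths one at a time in order of level, each from the top down. Every set $W_i=\{z_1,\dots,z_i\}$ is connected.

For a connected set $S\ni r$ with $|S|\le k$, let $i(S)\ge1$ be least such that $|S\cup W_{i(S)}|=k$. Let $\widehat S$ be the solution $S\cup W_{i(S)}$.

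**Lemma 4.2** *Let $S'$ be a simple extension of $S\ni r$, with $|S'|\le k$. Under the assumption of Section 3.3,*
$$|w(\widehat{S'})-w(\widehat S)|=O(L\min\{d,L^4/p\})\,\delta .$$

**Proof:** Pass from $S$ to $S'$ one node at a time, following the legs. The index $i(\cdot)$ never increases. The intermediate sets therefore fall into at most $L$ consecutive groups, according to the level of $z_{i(\cdot)}$.

Consider adding one node $v$ to a set $S_0$, and let $i=i(S_0)$. If $v\in W_i$, the associated solution does not change. Otherwise, the two solutions are obtained from the connected set $S_0\cup W_{i-1}$ by adding $z_i$ and $v$, respectively. By the tests, passing from one group to the next thus changes the weight by at most $\delta$.

Let $S_1\subseteq S_2$ be the first and last sets of a group, with indices $i_1\ge i_2$. Put $U_1=\widehat{S_1}$, $U_2=\widehat{S_2}$ and $K=S_1\cup W_{i_2}$. Since $z_{i_1}$ and $z_{i_2}$ have the same level, $W_{i_1}$ is a simple extension of $W_{i_2}$. Also, $S_2$ is a simple extension of $S_1$. By $(*)$, both $U_1=K\cup W_{i_1}$ and $U_2$ are simple extensions of $K$.

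Each leg of $U_2\setminus K$ is contained in $W_{i_1}$ or disjoint from it, except for at most one leg $P$, which contains both $z_{i_1}$ and the next node on its heavy path. Absorb into $K$ the legs contained in $W_{i_1}$.

Suppose that $P$ exists and is directed upward. Extend it up its heavy path as far as possible without entering $K$, obtaining an interval $Q$. The set $Q\setminus P$ lies in $W_{i_1}\setminus K$, and so misses $U_2$. The parent of the top node of $Q$ is in $K$: it either stopped the extension or belongs to an earlier level.

Let $P'$ be the top $|P|$ nodes of $Q$, directed downward. The set $U_2\setminus P$ shows that $\mathbf{Test}(P,P')$ answers "yes". We may therefore replace $P$ by $P'$ in $U_2$, changing its weight by at most $\delta$.

Now $U_1\cap U_2$ consists of $K$ and at most one initial segment of a leg, so it is connected. By $(*)$, the two solutions are equal or form an exchange over their intersection. Apply Lemma 3.2, and sum over the groups. ■

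### 4.3 The Algorithm

```
1. Draw a spanning tree T with expected stretch O(L^2) on every edge.
2. For each choice of the root r:
   (a) List the solution W_k.
   (b) Run Test(I,J) for all intervals with |I| = |J| < k.
   (c) Run Compare(T,r,w) and Compare(T,r,-w), Θ(L) times each.
3. Return the heaviest and the lightest solution listed.
```

**Theorem 4.1** *On a connected graph with $n>k$ nodes and arbitrary rational weights, the algorithm runs in polynomial time. With probability at least $1/2$, it returns solutions $S^+$ and $S^-$ with*
$$w(S^+)-w(S^-)\ \ge\ \frac{w_{\max}-w_{\min}}{O(\rho\log^9n)} .$$
*In that event, $S^+$ and $S^-$ have differential ratio $O(\rho\log^9n)$ for maximization and minimization, respectively.*

**Proof:** There are polynomially many calls, each taking polynomial time. Fix a heaviest and a lightest solution, numbered as in Section 4.1. By Markov's inequality, with probability at least $3/4$ both have $\Psi=O(L^3)$. Given $T$, the polynomially many applications of Lemma 3.1 needed below all succeed with probability at least $3/4$.

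Let $A$ be either of the two solutions, and let $r$ be its first node. Lemma 4.1 transforms $A$ into $\{r\}$ in $O(L^4)$ steps. We have $\widehat A=A$ and $\widehat{\{r\}}=W_k$, so Lemma 4.2 gives
$$|w(A)-w(W_k)|=O(L^5\min\{d,L^4/p\})\,\delta .$$
The sets $W_k$ for both roots are on the list, so their weights differ by at most $\delta$. Hence
$$w_{\max}-w_{\min}=O(L^5\min\{d,L^4/p\})\,\delta=O(\rho L^9)\,\delta .$$
Finally, $w(S^+)-w_{\min}\ge\delta$ and $w_{\max}-w(S^-)\ge\delta$. ■

Independent repetitions make the failure probability exponentially small.

**Corollary 4.1** *On connected graphs, differential ratio $O(n^{1/3}\log^9n)$ can be achieved in randomized polynomial time for every $k$. If $k\le(1-\epsilon)n$, the ratio is $O(\epsilon^{-1/2}\log^9n)$.*

**Proof:** We have $\rho^3\le d\cdot(n/d)=n$, and $\rho\le\epsilon^{-1/2}$ when $d\ge\epsilon n$. ■

The problem remains NP-hard on planar graphs [HP94], but there the factor $\rho$ can be removed.

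**Corollary 4.2** *Fix $D\ge1$, and suppose that $G$ is connected and that every minor of $G$ has a node of degree at most $D$. Then differential ratio $O(D\log^9n)$ can be achieved in randomized polynomial time for every $k$. This applies to planar graphs, with $D=5$.*

**Proof:** Take $p=1/D$. The value $p=\sqrt{d/n}$ was needed only to obtain (2), so it suffices to modify Step 3 of Lemma 3.1.

Join two blades if they are the guards of some component. The resulting simple graph is a minor of $G$. By repeatedly removing a node of least degree, we can orient it with all out-degrees at most $D$.

Select the two random families with $2u$ nodes each, and then drop every selected blade that has a selected out-neighbor. Given that a blade is selected, it is dropped with probability at most $2\pi D\le1/8$. By Markov's inequality, with probability at least $1/2$ both families keep at least $u$ nodes. Trim them to exactly $u$ nodes by dropping further blades. No component now has both guards selected, so (2) follows from the bound on the shadows. ■

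## 5 Summary

We have studied the *Connected k-Subgraph* problem under a measure of approximation that is invariant under affine changes of the weights. On connected graphs, ratio $O(\rho\log^9n)$ can be achieved in randomized polynomial time. Ratio $\rho^{1-\epsilon}$ is NP-hard when $n-k=\lceil n^\gamma\rceil$, for any fixed rational $0<\gamma<1$. The worst-case exponent is therefore $1/3$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

We have not tried to optimize the running time or the power of the logarithm. We leave open whether a constant differential ratio is possible for connected graphs with $k\le n/2$, or for planar graphs.
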